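# Minimum Cramér–von Mises Distance Estimation in Nonsmooth Models: A Uniform Gaussian Approximation and Limit Laws for Weibull Mixtures with Distinct Thresholds

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The proportions in a mixture density $p_1f_1+\dots+p_mf_m$ must often be estimated when the form of the components is only roughly known. Minimum distance (MD) estimation is a robust way of doing so. Given a sample with empirical distribution function $G_n$ and order statistics $Y_1\le\dots\le Y_n$, one selects the member $F$ of a family of continuous distribution functions which minimizes

$$W_n(F)=\int(G_n-F)^2\,dF=\frac1{12n^2}+\frac1n\sum_{i=1}^n\Big[F(Y_i)-\frac{i-1/2}{n}\Big]^2. \tag{1.1}$$

Woodward, Parr, Schucany and Gray (1983) obtained asymptotic normality of this estimator for a vector parameter $\theta$, extending Bolthausen (1977), Parr and Schucany (1980), and Parr and de Wet (1981). Besides identifiability and a rank condition, they require that $F_\theta$ be differentiable in the sup-norm, with a square integrable derivative, and have a density continuous in $\theta$.

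Pollard (1980) and Millar (1981) base the theory on differentiability in the norm which defines the distance. Differentiability also underlies the weighted versions in Boos (1981) and Koul (2002) and the kernel versions in Briol et al. (2019). For likelihood methods, Gaussian projection limits are known when the model has a suitable tangent set; see Chernoff (1954), Geyer (1994) and, for overfitted mixtures with smooth, strongly identifiable components, Le et al. (2026).

Smoothness is a real restriction. Woodward, Gunst, Lindsey and Gray (1983) proposed MD estimation for mixtures of three-parameter Weibulls. In that model sup-norm differentiability fails when a shape parameter is at most 1, and $L^2$ differentiability fails when one is at most 2/3. Likelihood methods are also nonregular there (Ibragimov and Has'minskii (1981), Smith (1985)).

In this report the observations are independent with a continuous distribution function $G$. We prove the following.

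1. After multiplication by $n$, criterion (1.1) is a Gaussian least squares criterion up to an absolute and relative error of order $n^{-1/4}$, simultaneously for all continuous $F$ (Theorem 1).

2. Take any family of continuous distributions within $O(n^{-1/2})$ of $G$. Normalized smooth linear functionals of the fitted distribution are within $O(n^{-1/8})$ of those of a projected Brownian bridge. No condition on the smoothness, identifiability, rank or dimension of the family is needed, and the exponent 1/8 is best possible (Theorem 2).

3. Asymptotic normality holds without densities, and with a derivative required only on a subspace of directions (Theorem 3). This contains the normality theorem of Woodward, Parr, Schucany and Gray. We then find the $\sqrt n$ limit for every correctly specified continuous location-scale family.

4. For correctly specified Weibull mixtures with distinct thresholds and a compact parameter space, we obtain the rate and limit law of every parameter estimate, for all shapes (Theorem 4). The proportions are always asymptotically normal. The threshold estimates change behavior at shapes 2/3, 1/2 and 2/5.

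We know of no earlier versions of Theorems 1 and 2, or of the nonregular cases of Theorem 4.

## 2. Gaussian Approximation for Arbitrary Projection Models

We may take the observations to be $G^{-1}(U_i)$ with $U_i$ uniform. Let $\Gamma$ be the empirical distribution function of the $U_i$, and put $Z_n(u)=\sqrt n(\Gamma(u)-u)$. Norms and inner products are those of $L^2(0,1)$, and $c,C$ denote positive constants. Set

$$h_F(u)=F(G^{-1}(u))-u,\qquad s_F=\sqrt n\,h_F,$$

so that $\|h_F\|^2=\int(F-G)^2dG$.

We use the theorem of Komlós, Major and Tusnády (1975). It provides, on a common space with $Z_n$, a Brownian bridge $Z$ such that for all $x>0$

$$P\{\sqrt n\sup|Z_n-Z|>C\log n+x\}\le Ce^{-cx}.$$

**Theorem 1:** There is a random variable $\rho_n$, with $E\rho_n^4\le C/n$ for an absolute constant $C$, such that for every continuous distribution function $F$,

$$\big|\,nW_n(F)-\|Z-s_F\|^2\,\big|\le\rho_n\big(1+\|Z-s_F\|^2\big).$$

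**Proof:** Put $e=F\circ G^{-1}-\Gamma$, so that $n\|e\|^2=\|Z_n-s_F\|^2$. By (1.1),

$$nW_n(F)=n\int e^2d\Gamma+\int e\,d\Gamma+\frac1{3n}. \tag{2.1}$$

Let $\mu$ be $\Gamma$ minus Lebesgue measure. We bound $\int e^2d\mu$ by using the fact that $e$ cannot fall faster than $\Gamma$ rises.

For an interval $J$, let $\omega_J$ be the supremum of $|\mu(J')|$ over its subintervals $J'$. Conditioning on the number of points in $J$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$E\omega_J^6\le C(|J|/n)^3\quad\text{if } n|J|\ge1. \tag{2.2}$$

Also, $|\int_Jg\,d\mu|$ is at most $\omega_J$ times the sum of $\sup_J|g|$ and the variation of $g$ on $J$.

Let $a$ be the power of 2 in $[n^{-1/2},2n^{-1/2})$. Let $\mathcal E$ be the event that every interval of length $l\ge a/8$ has $\Gamma$-mass at most $2l$. Binomial tail bounds on cells of length $a/32$ give $P(\mathcal E^c)\le C\sqrt n\exp(-c\sqrt n)$. We work on $\mathcal E$ and write

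$$e^2=\min(e^2,a^2)+\sum_{b=a,2a,\dots,1}\big[\min(e^2,4b^2)-\min(e^2,b^2)\big]. \tag{2.3}$$

For the term indexed by $b$, divide $(0,1)$ into cells $J$ of length $b$. For the first term, use $b=a$. Put $\Omega_b=(\sum_J\omega_J^6)^{1/6}$. By (2.2), $(E\Omega_b^6)^{1/6}\le Cb^{1/3}n^{-1/2}$.

On one cell, $e$ truncated to $[-2b,2b]$ has negative variation at most $2b$, and hence total variation at most $8b$. The term in question is a function of this truncation, bounded by $4b^2$ and with Lipschitz constant $4b$. Its $\mu$-integral over $J$ is therefore at most $36b^2\omega_J$ in absolute value.

The term indexed by $b$ vanishes on $J$ unless $|e(u)|>b$ for some $u\in J$. If $e(u)>b$, then $1-\Gamma(u)>b$. Hence $u+b/8<1$, and $e\ge3b/4$ on $[u,u+b/8]$. If $e(u)<-b$, the same argument applies to the left of $u$. Thus at most $C\|e\|^2/b^3$ cells contribute.

By Hölder's inequality, the integral of this term is at most $C\|e\|^{5/3}b^{-1/2}\Omega_b$. That of the first term of (2.3) is at most $Ca^{7/6}\Omega_a$. Consequently, on the whole sample space,

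$$n\Big|\int e^2d\mu\Big|\le\rho'(1+n\|e\|^2),\qquad \rho'=Cn^{1/6}\sum_bb^{-1/2}\Omega_b+n1_{\mathcal E^c}.$$

The variable $\rho'$ does not depend on $F$, and $(E\rho'^6)^{1/6}\le Cn^{-1/3}a^{-1/6}\le Cn^{-1/4}$.

In (2.1) we also have $|\int e\,d\Gamma|\le n^{-1/2}(1+n\int e^2d\Gamma)$. Finally, with $\zeta=\sup|Z_n-Z|$,

$$\big|\,\|Z_n-s_F\|^2-\|Z-s_F\|^2\big|\le(\zeta+\zeta^2)(1+\|Z-s_F\|^2).$$

Every moment norm of $\zeta$ is $O(n^{-1/2}\log(n+1))$. Combining the three bounds by Hölder's inequality proves the theorem. ∎

Now let $\mathcal F$ be any family of continuous distribution functions, possibly depending on $n$, and let $S=\{s_F:F\in\mathcal F\}$. An *MD estimator* is a measurable choice of $\hat F\in\mathcal F$ with

$$nW_n(\hat F)\le\inf_{\mathcal F}nW_n+n^{-1/4}.$$

It is *exact* if it attains the infimum. Write $\hat s=s_{\hat F}$.

The set $S$ need not be closed or convex. We call $s$ a *projection* of $z$ on $S$ if it is a weak limit of points $s_i\in S$ with $\|z-s_i\|\to\operatorname{dist}(z,S)$. Projections exist by weak compactness, and every nearest point is one.

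**Theorem 2:** Let $v$ be absolutely continuous with $v(0)=v(1)=0$ and $\|v'\|=1$.

(i) Suppose $\inf_{\mathcal F}\|s_F\|\le M$. Then $Z$ has, with probability one, a unique projection $\Pi$ on $S$. Every MD estimator satisfies

$$E\,|\langle\hat s-\Pi,v\rangle|\le C_M\,n^{-1/8},$$

where $C_M$ depends only on $M$.

(ii) Let $G$ be uniform. There are such a $v$, a constant $c>0$, and for each large $n$ a compact family containing $G$, for which every exact MD estimator has $E|\langle\hat s-\Pi,v\rangle|\ge cn^{-1/8}$. This holds under every coupling of the sample with $Z$.

The proof of (i) is a quantitative form of a familiar idea, that a minimizer is unique wherever the optimal value is differentiable. See Asplund (1973) and, for related uniqueness results, Kim and Pollard (1990) and Cox (2020).

**Proof of (i):** Put $d=\operatorname{dist}(Z,S)\le\|Z\|+M$. When $\rho_n\le1/2$, Theorem 1 gives

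$$\|Z-\hat s\|^2\le d^2+\Delta_n,\qquad\Delta_n=4\rho_n(1+d^2)+2n^{-1/4}, \tag{2.4}$$

and $E\Delta_n\le C_Mn^{-1/4}$.

Write $Z=Nv+Z^\perp$, where $N=\int v'dZ$ is standard normal and independent of $Z^\perp$. The function

$$\Psi(x)=\sup_{s\in S}\{2\langle Z^\perp+xv,s\rangle-\|s\|^2\}$$

is finite and convex. If $s$ is a projection of $Z^\perp+xv$, then $2\langle s,v\rangle$ is a subgradient of $\Psi$ at $x$, and $\|s\|\le2\|Z^\perp+xv\|+M$.

Since $\Psi$ is differentiable almost everywhere, all projections of $Z$ satisfy $2\langle\Pi,v\rangle=\Psi'(N)$ with probability one. A countable set of $v$ with dense span gives uniqueness. We also have $|\Psi'(x)|\le4\|Z^\perp\|+4|x|+2M$.

By (2.4), $\Psi(N\pm t)\ge\Psi(N)-\Delta_n\pm2t\langle\hat s,v\rangle$ for $t>0$. Convexity then gives

$$2|\langle\hat s-\Pi,v\rangle|\le\Psi'(N+t)-\Psi'(N-t)+\Delta_n/t.$$

With $\phi$ the standard normal density and $t\le1$,

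$$E[\Psi'(N+t)-\Psi'(N-t)]=E\int\Psi'(x)[\phi(x-t)-\phi(x+t)]\,dx\le C_Mt.$$

Take $t=n^{-1/8}$. The event $\rho_n>1/2$ has probability at most $C/n$, and $\|\hat s\|\le\sqrt n$ always. That event therefore contributes at most $C_Mn^{-1/2}$. ∎

**Proof of (ii):** The family will contain many small oscillations which help criterion (1.1) much more than they help the Gaussian criterion.

Let $v(u)=2\sin2\pi u$ on $[0,1/2]$ and $v=0$ elsewhere. Then $\|v\|=1$, and rescaling $v$ affects only the constant. Fix a small $\ell>0$, and put

$$q=\lceil\sqrt n/\ell\rceil,\qquad w=1/(2q),\qquad\delta=(\ell/q)^{1/4}.$$

Divide $[1/2,1]$ into cells $J_i=[u_i,u_i+w]$. Let $g_i(u)=(w/2\pi)\sin(2\pi(u-u_i)/w)$ on $J_i$, and $g_i=0$ elsewhere. Let $T$ be the largest multiple of $\delta$ not exceeding 1. For large $n$,

$$F_{t,\epsilon}(u)=u+n^{-1/2}t\,v(u)+\sum_i\epsilon_ig_i(u),\qquad|t|\le T,\quad\epsilon_i=\pm1,$$

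is a distribution function on $[0,1]$, and $\langle s_{F_{t,\epsilon}},v\rangle=t$. The family consists of $G$, all $F_{t,\epsilon}$ with $t\in\delta\mathbb Z$, and all $F_{t,\mathbf 1}$. Constants below do not depend on $\ell$.

*The MD estimator.* Put $\hat t=\langle\hat s,v\rangle$. By (1.1),

$$nW_n(F_{t,\epsilon})=\text{const}+a_n(t-t^*)^2+\sum_i\epsilon_iD_i$$

for some random $t^*$. Here $a_n=\int v^2d\Gamma\to1$, and

$$D_i=-2n\int g_i(u)\Big[\Gamma(u)-u-\frac1{2n}\Big]d\Gamma(u).$$

Free choice of the signs gains $2\sum(D_i)_+$. Restricting $t$ to $\delta\mathbb Z$ costs at most $a_n\delta^2/4$. Hence $\hat t\in\delta\mathbb Z$ if $a_n<2$ and $\sqrt q\sum(D_i)_+>\sqrt\ell$.

Let $N_i$ be the number of points in $J_i$, and put $y_i=\Gamma(u_i)-u_i$ and $S_i=\sum_lg_i(U_l)$. Then $|D_i+2y_iS_i|\le2N_iw(\omega_{J_i}+1/n)$. By (2.2),

$$\sqrt q\,E\sum|D_i+2y_iS_i|\le C\ell.$$

Given the counts, the $y_i$ are fixed and the $S_i$ are independent and symmetric, with $E|S_i|\ge c\sqrt{N_i}/q$ and $ES_i^2\le N_i/q^2$. With probability tending to one, every $N_i\ge n/(4q)$.

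The conditional mean of $\sqrt q\sum(-y_iS_i)_+$ is then at least $cq^{-1}\sum|Z_n(u_i)|$, and its conditional variance is at most $\sup Z_n^2/q$. The first bound converges in law to $2c\int_{1/2}^1|Z|>0$, and the second tends to zero. Thus $\limsup_nP(\hat t\notin\delta\mathbb Z)\to0$ as $\ell\to0$.

*The projection.* With $\xi=\langle Z,v\rangle$,

$$\|Z-s_{F_{t,\epsilon}}\|^2=\|Z\|^2-\xi^2+(t-\xi)^2+n\sum\|g_i\|^2-2\sqrt n\sum\epsilon_i\langle Z,g_i\rangle,$$

and $n\sum\|g_i\|^2\le\ell^2$. Free choice of the signs gains at most $Y=4\sqrt n\sum|\langle Z,g_i\rangle|$. Since $\int g_i=0$, we have $E|\langle Z,g_i\rangle|\le w^{5/2}$, and so $EY\le C\sqrt\ell\,\delta^2$.

Suppose that $1/2\le\xi\le3/4$, $\operatorname{dist}(\xi,\delta\mathbb Z)\ge\delta/4$ and $Y<\delta^2/16$. Then $F_{\xi,\mathbf 1}$ is the best member, and $\langle\Pi,v\rangle=\xi$. For large $n$ this event has probability at least $c-C\sqrt\ell$.

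For a small fixed $\ell$ we conclude that

$$E\operatorname{dist}(\langle\Pi,v\rangle,\delta\mathbb Z)-E\operatorname{dist}(\hat t,\delta\mathbb Z)\ge c\delta.$$

The distance function is 1-Lipschitz and $\delta$ has order $n^{-1/8}$, so (ii) follows. ∎

In particular, Theorem 2(i) holds uniformly over all mixtures of normals, however many components there are and however heavily they overlap.

## 3. Asymptotic Normality of the Parameter Estimates

Let $\mathcal F=\{F_\theta:\theta\in\Theta\subset R^k\}$ and $G=F_{\theta_0}$. Write $h_\theta$ for $h_{F_\theta}$, and let $\theta_n$ be an MD estimator. We keep the identifiability condition of Woodward, Parr, Schucany and Gray, and weaken their differentiability condition D.

**(C)** If $\|h_{\theta_i}\|\to0$, then $\theta_i\to\theta_0$.

**(D\*)** There are a subspace $V\subset R^k$ and a one-to-one linear map $L:V\to L^2(0,1)$ with the following properties.

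(a) If $\varepsilon_i\downarrow0$, $t_i\to t$, and $h_{\theta_0+\varepsilon_it_i}/\varepsilon_i$ is bounded in norm, then $t\in V$ and this sequence converges weakly to $Lt$.

(b) For each $t\in V$ there are $t_\varepsilon\to t$, with $\theta_0+\varepsilon t_\varepsilon\in\Theta$, such that $h_{\theta_0+\varepsilon t_\varepsilon}/\varepsilon\to Lt$ in norm as $\varepsilon\downarrow0$.

Notes:

1) Condition D\* is a form of the set convergence of Mosco (1969). Geyer (1994) uses set convergence in a similar way for constrained estimation.

2) Sup-norm or $L^2$ differentiability at an interior point, with a square integrable derivative of full rank, implies D\* with $V=R^k$.

3) Suppose only that $h_\theta(u)$ has a gradient $\eta(u)$ at $\theta_0$ for almost every $u$. Then (a) holds with $V=\{t:t'\eta\in L^2\}$ and $Lt=t'\eta$. Indeed, a bounded sequence in $L^2$ which converges almost everywhere converges weakly.

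Choose a basis of $V$, let $\eta_1,\eta_2,\dots$ be its images under $L$, and define

$$A=\{\langle\eta_i,\eta_j\rangle\},\qquad B=\Big\{\iint(\min(u,u')-uu')\,\eta_i(u)\eta_j(u')\,du\,du'\Big\}.$$

Both matrices are positive definite. Let $P_V$ denote orthogonal projection on $L(V)$.

**Theorem 3:** Under C and D\*,

$$\sqrt n(\theta_n-\theta_0)=L^{-1}P_VZ_n+o_p(1),\qquad\|\sqrt n\,h_{\theta_n}-P_VZ_n\|=o_p(1).$$

Hence $\sqrt n(\theta_n-\theta_0)$ converges in law to a normal vector in $V$, whose coordinates in the chosen basis are $N(0,A^{-1}BA^{-1})$.

**Proof:** Consider first nonrandom sequences $z_n\to z$ and $s_n=\sqrt n\,h_{\theta_0+t_n/\sqrt n}$ with

$$\|z_n-s_n\|^2\le\operatorname{dist}(z_n,S)^2+o(1).$$

Since $0\in S$, the $s_n$ are bounded, and C gives $t_n/\sqrt n\to0$. If $|t_n|\to\infty$ along a subsequence, apply (a) with $\varepsilon_n=|t_n|/\sqrt n$. This yields a unit vector in the kernel of $L$, which is impossible.

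So $t_n$ is bounded. Along any subsequence on which $t_n\to t$, (a) shows that $t\in V$ and $s_n\to Lt$ weakly. By (b),

$$\|z-Lt\|\le\liminf\|z_n-s_n\|\le\limsup\|z_n-s_n\|\le\|z-P_Vz\|.$$

Thus $Lt=P_Vz$. The norms converge as well, so $s_n\to P_Vz$ strongly.

Because $z_n\to z$ was arbitrary, these conclusions hold uniformly for $z$ in compact sets. The theorem follows from (2.4), the tightness of the law of $Z$, and $\|Z_n-Z\|=o_p(1)$. ∎

**Corollary:** Let $F$ be any continuous distribution function, let $F_\theta(x)=F((x-\mu)/\sigma)$ with $\mu\in R$ and $\sigma>0$, and take $\theta_0=(0,1)$. Then $\sqrt n(\theta_n-\theta_0)$ has a centered, possibly degenerate, normal limit.

If $F$ has a singular part, the limit is 0. If $F$ has density $f$, it is the limit in Theorem 3 with

$$V=\Big\{(a,b):\int(a+bx)^2f^3dx<\infty\Big\},\qquad L(a,b)=-\big[(a+bx)f(x)\big]_{x=G^{-1}(u)}.$$

In particular, the limit is nonsingular if and only if $F$ has a density with $\int(1+x^2)f^3dx<\infty$.

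**Proof:** Monotonicity gives $\sup|F_\theta-F|^3\le3\|h_\theta\|^2$, so C follows from convergence of types.

By de la Vallée Poussin's theorem (Saks (1937), Chapter IV), $F'=\infty$ almost everywhere for the singular part of $F$. If that part is nonzero, Fatou's lemma gives $\|h_\theta\|/|\theta-\theta_0|\to\infty$ as $\theta\to\theta_0$. Since $\|h_{\theta_n}\|=O_p(n^{-1/2})$ by (2.4), the limit is 0.

Otherwise Note 3 gives (a). For (b), let $T_\varepsilon$ be the affine flow of the vector field $-(a+bx)$. Then $F\circ T_\varepsilon=F_{\theta(\varepsilon)}$ with $\theta(\varepsilon)=\theta_0+\varepsilon(a,b)+o(\varepsilon)$.

On each interval where $a+bx\ne0$, the coordinate $y=\int dx/|a+bx|$ turns the flow into a translation. In this coordinate $dF=g\,dy$, with $g=|a+bx|f$. Hölder's inequality gives

$$\|h_{\theta(\varepsilon)}/\varepsilon\|^2\le\int g^3dy=\|L(a,b)\|^2.$$

Together with convergence almost everywhere, this gives convergence in norm. ∎

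## 4. Mixtures of Weibull Distributions

For $m\ge1$ let

$$F_\theta(x)=\sum_{j=1}^mH_j(x-\alpha_j),\qquad H_j(x)=p_j\big[1-\exp\{-(x_+/\beta_j)^{\gamma_j}\}\big].$$

Let $\Theta\subset R^{4m-1}$ be a compact set of parameters with $\alpha_1\le\dots\le\alpha_m$, $\beta_j>0$, $\gamma_j>0$, $p_j\ge0$ and $\sum p_j=1$. Assume $G=F_{\theta_0}$ with $\theta_0$ interior to $\Theta$. The true thresholds are then distinct and the true proportions positive. Write $t^{[a]}=\operatorname{sgn}(t)|t|^a$.

**Theorem 4:** Under these assumptions, let $\theta_n$ be an exact MD estimator.

(i) The conclusion of Theorem 3 holds, with $Lt=t'\,\partial F_\theta(G^{-1}(u))/\partial\theta$ at $\theta_0$. The space $V$ is spanned by all coordinates except the $\alpha_j$ with $\gamma_j\le2/3$.

(ii) Fix $j$, and put $\gamma=\gamma_j$ and $\hat t=\hat\alpha_j-\alpha_j$. The quantity in Table 1 converges in law to a centered normal variable with positive variance.

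**Table 1. Normalization of the Threshold Estimates**

| Shape | $j=1$ | $j>1$ |
|---|---|---|
| $\gamma>2/3$ | $\sqrt n\,\hat t$ | $\sqrt n\,\hat t$ |
| $\gamma=2/3$ | $\sqrt n(\log n)\,\hat t$ | $\sqrt n(\log n)\,\hat t$ |
| $1/2<\gamma<2/3$ | $\sqrt n\,\hat t^{[3\gamma-1]}$ | $\sqrt n\,\hat t^{[3\gamma-1]}$ |
| $\gamma=1/2$ | $\sqrt n\,\hat t^{[1/2]}$ | $\sqrt n\,\hat t^{[1/2]}/\log n$ |
| $2/5<\gamma<1/2$ | $\sqrt n\,\hat t^{[3\gamma-1]}$ | $\sqrt n\,\hat t^{[\gamma]}$ |
| $\gamma=2/5$ | $\sqrt{n/\log n}\;\hat t^{[1/5]}$ | $\sqrt n\,\hat t^{[\gamma]}$ |
| $\gamma<2/5$ | see (iii) | $\sqrt n\,\hat t^{[\gamma]}$ |

(iii) Let $j=1$, $\gamma<2/5$ and $\lambda=p_1\beta_1^{-\gamma}$. Let $T_1<T_2<\dots$ be the points of a unit Poisson process on $(0,\infty)$. Then $(\lambda n)^{1/\gamma}\hat t$ converges in law to the minimizer of

$$\mathcal D(w)=\sum_{i\ge1}\Big\{\big[(T_i^{1/\gamma}-w)_+^\gamma-i+\tfrac12\big]^2-\big[T_i-i+\tfrac12\big]^2\Big\}.$$

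With probability one this minimizer is unique and nonzero.

**Proof of (i):** The function $G$ fails to be analytic at exactly its $m$ thresholds. Hence $F_\theta=G$ forces the thresholds to agree. Working from left to right, analytic continuation then identifies each $H_j$. Compactness of $\Theta$ gives C.

Note 3 gives (a), since $F_\theta(x)$ is smooth in $\theta$ when $x$ is not a threshold. The derivatives in $p_j,\beta_j,\gamma_j$ are bounded. The derivative in $\alpha_j$ belongs to $L^2(G)$ exactly when $\int_0^1x^{3\gamma_j-3}dx<\infty$. The possible singularities lie at different points, so $V$ is as stated.

If $Lt=0$, the same left to right argument shows that each component's contribution vanishes. The functions $1-e^{-z^\gamma}$, $z^{\gamma-1}e^{-z^\gamma}$, $z^\gamma e^{-z^\gamma}$ and $z^\gamma e^{-z^\gamma}\log z$ are linearly independent, so $t=0$.

For (b), suppose $\gamma_j>2/3$ and choose $2/3<\gamma'<\min(\gamma_j,1)$. For small $x$ and $t$, and uniformly for parameters near $\theta_0$,

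$$|H_j(x-t)-H_j(x)|\le C|t||x|^{\gamma'-1}.$$

The density of $G$ at $\alpha_j+x$ is at most $C|x|^{\gamma'-1}$. Away from $x=0$ the difference quotient is bounded. Dominated convergence gives (b) with $t_\varepsilon=t$. ∎

**Proof of (ii) and (iii):** By (i) we may assume $\gamma\le2/3$. As in the mixed-rates method of Radchenko (2008), we hold the other parameters at their estimates.

Translate so that $\alpha_j=0$, and write $H=H_j$ and $\lambda=p_j\beta_j^{-\gamma}$. Then $H(x)\sim\lambda x^\gamma$ as $x\downarrow0$. Let $I=[-x_0,x_0]$ contain no other threshold. Put

$$\kappa=\gamma/2\ \text{ if } j=1,\qquad\kappa=0\ \text{ if }j>1,\qquad\nu=2\gamma+\kappa<2.$$

Let $c_n=\log n$ if $\nu=1$ and $j>1$, let $c_n=\sqrt{\log n}$ if $\nu=1$ and $j=1$, and let $c_n=1$ otherwise. The rate of $\hat t$ will be

$$\tau_n=\begin{cases}1/(\sqrt n\log n),&\gamma=2/3,\\ (c_n/\sqrt n)^{1/(3\gamma-1)},&\gamma<2/3,\ \nu\ge1,\\ n^{-1/(2\gamma)},&\nu<1,\ j>1,\\ (\lambda n)^{-1/\gamma},&\nu<1,\ j=1.\end{cases}$$

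In every case $\tau_n=o(n^{-1/2})$. The product $n\tau_n^\gamma$ is constant in the last case and tends to infinity in the others.

Let $F^0$ be the fitted mixture with $\hat\alpha_j$ replaced by 0. Define

$$r=G_n-\frac1{2n}-F^0,\qquad d_t(x)=H(x-t)-H(x),$$

$$Q_n(t)=\int d_t^2\,dG_n,\qquad K_n(t)=\int d_t\,r\,dG_n.$$

Let $\hat d_t,\hat Q_n,\hat K_n$ be the same quantities formed with the fitted $\hat H$. By (i) and (1.1), with probability tending to one $\hat t$ lies in $|t|\le n^{-1/2}$ and minimizes $\hat Q_n-2\hat K_n$ there. We consider only this range of $t$.

On $I$ we have $|d_t(x)|\le C|t|(|x|+|t|)^{\gamma-1}$. Off $I$ we have $|d_t|\le C|t|$ and $|d_t+tH'|\le Ct^2$.

*Step 1: The residual.* On $I$, the parameter derivatives other than that in $\alpha_j$ are uniformly Hölder of order $3\gamma/4$. Hence, by (i),

$$|(F^0-G)(x)-(F^0-G)(0)|\le O_p(n^{-1/2})\,|x|^{3\gamma/4}. \tag{4.1}$$

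Given that one observation equals $x\in I$, the increment of $G_n-G$ between 0 and $x$ has second moment at most $C(|x|^\gamma/n+n^{-2})$.

Write $X\preceq b$ if $X\le O_p(1)Y$ with $EY\le b$, where one $O_p(1)$ factor serves for all such bounds. For nonrandom $g\ge0$ we obtain

$$\sqrt n\int_Ig\,|r-r(0)|\,dG_n\preceq\int_Ig(x)(|x|+\tau_n)^{\gamma/2}|x|^{\gamma-1}dx. \tag{4.2}$$

Let $R(x)=(Z-P_VZ)(G(x))$. If $j>1$, then $\sqrt n\,r(0)\to R(0)$ in law by (i). If $j=1$, then $r(0)=-1/(2n)$ with probability tending to one. In both cases,

$$\sqrt n\int_Ig\,|r|\,dG_n\preceq\int_Ig(x)(|x|+\tau_n)^\kappa|x|^{\gamma-1}dx. \tag{4.3}$$

For fixed $x_1>0$ we also claim that

$$\int_{|x|>x_1}|r|\,dG_n=O_p(n^{-1/2}),\qquad\sqrt n\int_{x>x_1}H'r\,dG_n\to\int_{x>x_1}H'R\,dG\ \text{ in law}. \tag{4.4}$$

On these ranges $F^0-F_{\theta_n}=o_p(n^{-1/2})$ uniformly. The first claim thus follows from $W_n(F_{\theta_n})\le W_n(G)=O_p(1/n)$.

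The second follows from (i) once $dG_n$ is replaced by $dG$. To justify the replacement, integrate by parts, noting that $H'1_{x>x_1}$ has bounded variation. The part $G_n-1/(2n)-G$ of the residual gives an error $O_p(1/n)$. The part $F_{\theta_n}-G$ has total variation $o_p(1)$ by Scheffé's lemma, and gives an error $o_p(n^{-1/2})$.

From (4.3) and (4.4), for $\tau_n\le\delta\le2n^{-1/2}$,

$$\sup_{|t|\le\delta}\sqrt n\int(|d_t|+|t|)\,|r|\,dG_n\preceq\begin{cases}\delta^\nu,&\nu<1,\\ \delta\log n,&\nu\ge1.\end{cases} \tag{4.5}$$

*Step 2: The quadratic term.* Let $Q(t)=\int d_t^2dG$. The substitution $x=|t|y$ gives, as $t\to0$,

$$Q(t)\sim c_1|t|^{3\gamma}\quad(\gamma<2/3),\qquad Q(t)\sim(\lambda\gamma)^3t^2\log(1/|t|)\quad(\gamma=2/3),$$

where $c_1=\lambda^3\gamma\int_0^\infty[(y+1)^\gamma-y^\gamma]^2y^{\gamma-1}dy$. The constant is the same for both signs of $t$, because $\int\chi^2d\chi=0$ for $\chi(y)=y_+^\gamma-(y-1)_+^\gamma$.

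The variance of $Q_n(t)/Q(t)$ is at most $C/(n|t|^\gamma)$, and $Q_n$ is monotone on each side of 0. Apply Chebyshev's inequality along a fine geometric grid. For each $\zeta>0$ and all large $n$, this gives

$$P\Big\{\sup_{\delta\le|t|\le n^{-1/2}}|Q_n(t)/Q(t)-1|>\zeta\Big\}\le\frac{C_\zeta}{n\delta^\gamma}. \tag{4.6}$$

*Step 3: Replacing $\hat H$ by $H$.* For any fixed $N'$, we have $|\hat H'-H'|\le O_p(n^{-1/3})(H'+1)$ on $x\ge n^{-N'}$. On $x\le n^{-N'}$ both $H$ and $\hat H$ are $O_p(n^{-N'\gamma/2})$. So for any fixed $N$,

$$|\hat d_t-d_t|\le O_p(n^{-1/3})(|d_t|+|t|)+O_p(n^{-N}).$$

It follows that $\hat Q_n=Q_n(1+o_p(1))+o_p(t^2)+O_p(n^{-N})$. Also $|\hat K_n-K_n|$ is at most $O_p(n^{-1/3})$ times the integral in (4.5), plus $O_p(n^{-N})$. For large $N$ these errors are absorbed by the remainders below, so we may drop the hats.

*Step 4: The case $\nu\ge1$.* Put $\xi_n=\sqrt n\int_{x>\tau_n}H'r\,dG_n$. For $x\in I$ and $|t|\le\delta=2^i\tau_n$, where $i\ge0$,

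$$|d_t+tH'1_{x>\tau_n}|\le C\big[\delta^\gamma1_{|x|\le2\delta}+\delta x^{\gamma-1}1_{\tau_n<x\le2\delta}+\delta^2x^{\gamma-2}1_{x>2\delta}\big].$$

By (4.3) and (4.4),

$$\sup_{|t|\le\delta}|\sqrt nK_n(t)+t\xi_n|\preceq(1+i)\delta^\nu.$$

Here $\delta^{\nu-1}/c_n\to0$ uniformly. Dividing by $2^{1.1i}$ and summing over $i$ gives, uniformly in $w$,

$$\sqrt nK_n(\tau_nw)=-\tau_nw\,\xi_n+o_p(1)\,c_n\tau_n(1+|w|)^{1.1}.$$

Now $\sqrt n\,Q(\tau_n)/(c_n\tau_n)$ has a positive limit $c_2$, and $3\gamma\ge1.2$. Suppose $\xi_n/c_n$ is tight. Then (4.6) shows that $\hat t/\tau_n$ is within $o_p(1)$ of the minimizer of $c_2|w|^{3\gamma}+2w\xi_n/c_n$. That is,

$$(\hat t/\tau_n)^{[3\gamma-1]}=-\frac{2}{3\gamma c_2}\,\frac{\xi_n}{c_n}+o_p(1).$$

It remains to show that $\xi_n/c_n$ has a nondegenerate centered normal limit.

Suppose $\nu>1$. By (4.3), the part of $\xi_n$ from $x\le x_1$ is $\preceq x_1^{\nu-1}$ in absolute value. So (4.4) gives $\xi_n\to\int H'R\,dG$ in law. This limit equals $\int\varphi Z\,du$, where $\varphi$ differs from $H'\circ G^{-1}\notin L^2$ by an element of $L(V)$. Thus $\varphi\neq0$, and the variance is positive.

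Suppose $j>1$ and $\gamma=1/2$. By (4.2) and (4.4),

$$\xi_n=\sqrt n\,r(0)\int_{\tau_n}^{x_0}H'dG_n+O_p(1).$$

The integral has mean asymptotic to $(\lambda^2/4)\log n$, and variance $O(\tau_n^{-1/2}/n)=o(1)$. Hence $\xi_n/c_n\to\lambda^2R(0)/4$. The variable $R(0)$ is nondegenerate, because evaluation at the interior point $G(0)$ is not an $L^2$ inner product.

Suppose $j=1$ and $\gamma=2/5$. Let $g(u)=H'(G^{-1}(u))$ on $(G(\tau_n),G(x_0)]$ and $g=0$ elsewhere. Here $H'(G^{-1}(u))\sim cu^{-3/2}$ as $u\downarrow0$, and $G(\tau_n)\sim\lambda(\log n)/n$. By (4.1) and (4.4),

$$\xi_n=n^{-3/2}\sum_{i\ne l}g(U_i)\,(1_{U_l\le U_i}-U_i)+O_p(1).$$

The omitted diagonal terms have absolute mean at most $n^{-1/2}\int g=o(1)$. The degenerate part of this U-statistic has variance at most $Cn^{-1}\int g^2u\,du=o(1)$.

Its linear part is $(1-1/n)\,n^{-1/2}\sum_l[\psi(U_l)-E\psi(U_l)]$, where $\psi(u)=\int_u^1g$. We have $\operatorname{Var}\psi(U_1)\sim4c^2\log n$ and $\sup\psi=O(\sqrt{n/\log n})$. Lindeberg's theorem gives the required limit.

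*Step 5: The case $\nu<1$.* Here $n^{-1/2}\tau_n^\nu$ is a constant multiple of $\tau_n^{3\gamma}$. Choose $\nu<\nu'<3\gamma$. Summing (4.5) over dyadic $\delta$, as in Step 4, gives

$$|K_n(\tau_nw)|\le O_p(1)\,\tau_n^{3\gamma}(1+|w|)^{\nu'}.$$

By (4.6), if $w_0$ is large, then with probability close to one

$$\tau_n^{-3\gamma}(Q_n-2K_n)(\tau_nw)\ge c|w|^{3\gamma}\quad\text{for all }|w|\ge w_0. \tag{4.7}$$

Thus $\hat t/\tau_n$ is tight. We now use the argmin theorem (van der Vaart and Wellner (1996), Theorem 3.2.2). It states that tight minimizers converge in law if the criteria converge in law, uniformly on compact sets, to a continuous process with a unique minimizer.

Suppose $j>1$. For $|t|\le C\tau_n$, (4.2) and (4.4) give

$$K_n(t)=r(0)\int_Id_t\,dG_n+O_p\big(n^{-1/2}(\tau_n^{5\gamma/2}+\tau_n\log n)\big),$$

and the error is $o_p(\tau_n^{3\gamma})$. The argument of Step 2, now with $\int\chi\,d\chi=0$, gives

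$$\tau_n^{-2\gamma}\int_Id_{\tau_nw}\,dG_n\to-c_3w^{[2\gamma]},\qquad c_3=\lambda^2\gamma\int_0^\infty[(y+1)^\gamma-y^\gamma]\,y^{\gamma-1}dy,$$

in probability and uniformly on compact sets. The limiting criterion is $c_1|w|^{3\gamma}+2c_3w^{[2\gamma]}R(0)$. Its unique minimizer satisfies $w^{[\gamma]}=-4c_3R(0)/(3c_1)$. This completes (ii).

Suppose $j=1$. Then

$$n^3(Q_n-2K_n)(\tau_nw)=\sum_i\big\{[nd_{\tau_nw}(Y_i)-nr(Y_i)]^2-[nr(Y_i)]^2\big\}.$$

Jointly for finitely many $i$, we have $Y_i/\tau_n\to T_i^{1/\gamma}$ and, by (4.1), $nr(Y_i)\to i-\frac12-T_i$ in law. Each term therefore converges to the corresponding term of $\mathcal D$.

For bounded $w$ and large $a$, (4.3) and (4.4) show that the terms with $Y_i>a\tau_n$ have total absolute value $\preceq a^{3\gamma-2}+a^{\nu-1}+o(1)$. The terms of $\mathcal D$ are $O(i^{3/2-1/\gamma}\log i)$ with probability one, so that series converges uniformly on compact sets. Hence the criterion converges in law to $\mathcal D$. Bound (4.7) passes to the limit, so $\mathcal D$ attains its minimum.

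For uniqueness, fix $i$ and condition on the other Poisson points. Then $x=T_i^{1/\gamma}$ has a density. Suppose two minimizers $w,w'<x$ give different values of $\partial\mathcal D/\partial x$. Then $\inf_w\mathcal D$, as a function of $x$, has upper right derivative strictly below its lower left derivative. For any function this happens at only countably many points (Saks (1937), Chapter IX).

So, with probability one, two distinct minimizers would give equal values of

$$\big[(x-w)^\gamma-i+\tfrac12\big](x-w)^{\gamma-1}$$

for every large $i$. Rolle's theorem would then yield $y_i=T_i^{1/\gamma}+O(1)$ with

$$\frac{i-1/2}{y_i^\gamma}=\frac{1-2\gamma}{1-\gamma}<1.$$

The left side tends to 1, which is a contradiction.

Finally, given the other points, $\mathcal D'(0)$ is a nonconstant analytic function of $T_1$. It is therefore nonzero with probability one, and 0 is not the minimizer. ∎

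## 5. Concluding Remarks

The Gaussian projection picture of MD estimation does not depend on smoothness of the model. Monotonicity of distribution functions is enough, and the worst-case error is of exact order $n^{-1/8}$. For Weibull mixtures with distinct thresholds, the proportion estimates remain asymptotically normal at rate $\sqrt n$ however skewed the components are. When $\gamma_1<2/5$, the first threshold is estimated at the rate $n^{-1/\gamma_1}$ of the sample minimum.

Some limitations remain. Theorem 2 concerns linear functionals of the fitted distribution, and passing to parameters needs conditions such as C and D\*. The families in its lower bound change with $n$. We have not treated multivariate observations, a true distribution at a fixed distance from the model, or Weibull components with a common threshold.

## References

Asplund, E. (1973). Differentiability of the metric projection in finite-dimensional Euclidean space. *Proc. Amer. Math. Soc.* 38, 218–219.

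Bolthausen, E. (1977). Convergence in distribution of minimum-distance estimators. *Metrika* 24, 215–227.

Boos, D. D. (1981). Minimum distance estimators for location and goodness of fit. *J. Amer. Statist. Assoc.* 76, 663–670.

Briol, F.-X., Barp, A., Duncan, A. B., and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 573–578.

Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* 48, 584–606.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* 22, 1993–2010.

Ibragimov, I. A., and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Kim, J., and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

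Koul, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models.* Springer.

Le, D., Pham, T., Rinaldo, A., and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

Millar, P. W. (1981). Robust estimation via minimum distance methods. *Z. Wahrsch. Verw. Gebiete* 55, 73–89.

Mosco, U. (1969). Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.* 3, 510–585.

Parr, W. C., and de Wet, T. (1981). On minimum Cramér–von Mises-norm parameter estimation. *Comm. Statist.* A10, 1149–1166.

Parr, W. C., and Schucany, W. R. (1980). Minimum distance and robust estimation. *J. Amer. Statist. Assoc.* 75, 616–624.

Pollard, D. (1980). The minimum distance method of testing. *Metrika* 27, 43–70.

Radchenko, P. (2008). Mixed-rates asymptotics. *Ann. Statist.* 36, 287–309.

Saks, S. (1937). *Theory of the Integral,* 2nd ed. Warsaw.

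Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Woodward, W. A., Gunst, R. F., Lindsey, H., and Gray, H. L. (1983). Proportion estimation in mixtures of asymmetric distributions. NASA report SR-63-04409.

Woodward, W. A., Parr, W. C., Schucany, W. R., and Gray, H. L. (1983). Minimum distance estimation of mixture model parameters: asymptotic results and simulation comparisons with maximum likelihood. NASA report SR-63-04427.
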